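# The Power Cost of a Latency Guarantee in Multi-hop Wireless Networks over Time Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider link scheduling, power control, and routing for constant-rate flows over $L$ interfering links with time varying channels. Lin and Cruz characterized the least average power $f^*$ when throughput is guaranteed on average. We require that no flow ever falls more than $D$ slots behind its source, and prove that the least power is $f^*+(\Lambda+o(1))/D^2$ as $D\to\infty$. We assume that the channel is regenerative with a finite third moment, that the demands can be carried with a margin in every state, and that the average optimum uses every permitted link and is nondegenerate to second order. The constant $\Lambda$ solves a variational problem on a polytope of dimension at most $L$, for any number of flows.

For non-interfering, independently fading links, we relate $\Lambda$ to the topology. We find it in closed form for a route of $H$ identical hops. For identical, equally loaded links and fixed $H$-hop routes, the cost per link has order $H^2$ when node degrees are bounded. It is never below order $H$, and order $H$ is attained in dense meshes.

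## 1 Introduction

An opportunistic scheduler saves power by holding data until the channel is good. Lin and Cruz [12] showed how to do this optimally in a multi-hop network. Dual variables price the data at each node, and in each slot the scheduler picks the powers and flow rates that are most profitable at these prices.

Their formulation conserves flow only in expectation. Since spare service costs power, the optimum leaves every queue critically loaded, and it promises nothing about when data arrives. It is therefore natural to ask what it costs to replace the average guarantee by a deterministic service curve in the sense of Cruz [2].

Several studies treat the tradeoff between power and delay over one hop. Berry and Gallager [1] proved that on a single link the excess power is at least of the order of the inverse square of the mean delay. Neely [13] extended this bound to multi-user downlinks and attained it up to a logarithmic factor. Both allow random arrivals, which we do not. Wu et al. [15] studied a diffusion model of a single queue. Lifshits and Setterqvist [11] found the least energy needed to follow a Brownian motion causally within a fixed distance, which is the continuous analogue of our one-link case. For multi-hop networks, a common approach is to split the deadline among the links, as in [9]. These works do not determine the optimum for a network, or how much such splitting loses.

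In this paper we determine the leading term of the optimal cost for multi-hop, multi-flow networks with interference, under the assumptions of Sections 2 and 3. We then evaluate it for non-interfering, independently fading, identical links with equal loads and fixed $H$-hop routes. Splitting the deadline equally multiplies the excess power by a factor tending to 3 on a long route, and by a bounded factor when degrees are bounded. In a dense mesh the factor can be of order $H$, and this is the worst possible order. Throughout, $D\to\infty$ with the network fixed.

The proofs use several known ideas: queue-dependent prices [1, 7], the reduction from queues to workloads [5], state-constrained ergodic control [10], the logarithmic transform of an eigenfunction [6], and determinants for non-colliding particles [8].

## 2 Notations and System Model

There are $L$ links, and link $l$ goes from node $\mathrm{tx}(l)$ to node $\mathrm{rx}(l)$. In channel state $\omega$, the feasible pairs $(P,X)$ of total power and link rate vector form a compact set $\mathcal D(\omega)\subset\mathbb R_+\times\mathbb R_+^L$. These sets are measurable in $\omega$, uniformly bounded, and closed under lowering rates. They need not be convex, so SINR rate constraints with bounded rates are included.

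The process $\omega(k)$ is a concatenation of independent and identically distributed (i.i.d.) cycles. The scheduler sees when a cycle begins, and the cycle length $\tau$ satisfies $E\tau^3<\infty$. This covers i.i.d. states and irreducible finite Markov chains. For a function of a single state, $E$ denotes the stationary mean $E[\sum_{k<\tau}\phi(\omega(k))]/E\tau$.

Flow $j\in\{1,\dots,J\}$ generates $C_j>0$ units of fluid per slot. It may use a set $\mathcal G(j)$ of links, which is a union of simple paths from its source to its destination. Every link belongs to some $\mathcal G(j)$. Flow $j$ has a queue $Q_{nj}$ at each of its nodes other than its destination.

An action is a pair $(P,F)$. Here $F_{lj}\ge0$ is the amount of flow $j$ sent on $l\in\mathcal G(j)$, the link rates are $X_l(F)=\sum_jF_{lj}$, and $(P,X(F))\in\mathcal D(\omega)$. Let $(AF)_{nj}$ be the outflow minus the inflow of queue $(n,j)$. Let $a_{nj}$ equal $C_j$ at the source and zero elsewhere. The queues start empty and obey the following constraints.

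(**Queue Constraints**) No queue sends more than it holds at the start of the slot, and
$$Q(k+1)=Q(k)+a-AF(k).$$

(**Latency Constraints**)
$$\sum_nQ_{nj}(k)\le C_jD\qquad\text{for all }j,k.\tag{1}$$

Constraint (1) says that at least $C_j(k-D)$ units have been delivered by time $k$. On a single route served in order of arrival, it is a hard deadline for every bit. Equivalently, $z=Q/D$ stays in
$$K=\Big\{z\ge0:\ \sum_nz_{nj}\le C_j\text{ for all }j\Big\}.$$

The scheduler is centralized. It knows the channel statistics and the past and present states, and it may randomize. We denote by $f(D)$ the infimum of $\limsup_{n}\frac1n\sum_{k<n}EP(k)$ over schedulers that satisfy the constraints with probability one.

## 3 Scheduling Policy and the Average Power Benchmark

The benchmark $f^*$ of [12] is the least value of $EP$ over randomized policies that depend only on the current state and satisfy $A\,EF=a$. Define
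$$\Phi(w)=E\max_{(P,X)\in\mathcal D(\omega)}(w\cdot X-P).$$
The dual function of the benchmark is
$$q(\beta)=E\min_{(P,F)}\big[P+\beta\cdot(a-AF)\big]=\beta\cdot a-\Phi(y(\beta)),\qquad y_l(\beta)=\max_j\,(A^{\mathsf T}\beta)_{lj}.\tag{2}$$
Since every queue has a path to its destination, $A$ is onto. We make two assumptions on the demands.

**(A1)** There is $\delta_0>0$ such that every state admits $P$ and $F\ge0$ with $AF=a$ and $(P,X(F)+\delta_0\mathbf 1)\in\mathcal D(\omega)$.

**(A2)** The benchmark has an optimal policy whose mean flow $F^*$ has all entries positive.

With fixed routes, positivity is automatic. Together the assumptions give the following property.

(**Local Control**) Every sufficiently small queue increment $v$ can be produced in every state.

Indeed, take $(1-\eta)F+\eta F^*+F_v$, where $F$ is from (A1), $\eta>0$ is small and fixed, $AF_v=-v$, and $|F_v|=O(|v|)$. We call the action with $v=0$ *holding*.

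Local control is a Slater condition, so there is $\beta^*$ with $q(\beta^*)=f^*$. Put $w^*=y(\beta^*)$ and $x^*=X(F^*)$. The optimal policy attains the minimum in (2) almost surely. Hence (A2) gives
$$(A^{\mathsf T}\beta^*)_{lj}=w_l^*\quad\text{for all }(l,j),\qquad x^*\in\partial\Phi(w^*).\tag{3}$$

If $\Phi$ is differentiable at $w^*$, the rate vector $X^*(\omega)$ maximizing $w^*\cdot X-P$ is almost surely unique. This is because the two one-sided partial derivatives are the means of the largest and smallest maximizing $X_l$. In that case let
$$\xi=\sum_{k<\tau}\big(X^*(\omega(k))-x^*\big),\qquad \Gamma=E[\xi\xi^{\mathsf T}]/E\tau.$$
Thus $\Gamma$ is the long-run covariance of the optimal link rates.

**(A3)** $\Phi$ has a second-order Taylor expansion at $w^*$. Its Hessian $\Phi''$ and the matrix $\Gamma$ are positive definite.

We assume (A1)–(A3) from now on, and verify them for linear-rate models in Section 6. Assumption (A1) excludes peak-limited links with arbitrarily deep fades. Assumption (A3) excludes piecewise linear $\Phi$, which arises from linear rates with finitely many states.

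**Lemma 1.** *Let $T(p)=\sum_{l,j}F^*_{lj}\big(y_l(p)-(A^{\mathsf T}p)_{lj}\big)\ge0$. Then*
$$f^*-q(\beta^*+p)=T(p)+\tfrac12\,y(p)^{\mathsf T}\Phi''y(p)+o(|p|^2).\tag{4}$$
*Moreover, for some $c_1>0$ and all $p$,*
$$f^*-q(\beta^*+p)\ge c_1\min(|p|,|p|^2).\tag{5}$$

*Proof.* By (3), $y(\beta^*+p)=w^*+y(p)$. Also $p\cdot a=p\cdot AF^*=x^*\cdot y(p)-T(p)$. Substituting in (2) and expanding $\Phi$ gives (4).

The functions $T$ and $y$ are continuous and positively homogeneous. If both vanish at $p$, then $A^{\mathsf T}p=0$, so $p=0$. Therefore (4) is at least a constant times $|p|^2$ near zero. Concavity of $q$ extends this to (5). $\square$

## 4 Generalized Framework for the Cost of Latency

The zero set of $T$ is the subspace
$$U=\{p:\ (A^{\mathsf T}p)_{lj}\text{ does not depend on }j\}.$$
It consists of the price changes that keep all flows tied on each link. It contains $\beta^*$, which is nonzero: otherwise $w^*=0$, and uniqueness of $X^*$ would force $X^*=0$.

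Let the $d$ columns of $\Pi$ be a basis of $U$, and define the $L\times d$ matrix $Y$ by $y(\Pi v)=Yv$. This matrix is injective, so $1\le d\le L$. For every $F$,
$$\Pi^{\mathsf T}(a-AF)=-Y^{\mathsf T}(X(F)-x^*).\tag{6}$$
Thus the *workload* $u=\Pi^{\mathsf T}z$ does not depend on how the links are shared among flows. Define
$$\Omega=\Pi^{\mathsf T}K,\qquad S=Y^{\mathsf T}\Gamma Y,\qquad M=Y^{\mathsf T}\Phi''Y,$$
$$\mathcal N[h]=\tfrac12\operatorname{tr}(S\nabla^2h)-\tfrac12\nabla h^{\mathsf T}M\nabla h,\qquad \Lambda=\sup_{h\in C^\infty(\mathbb R^d)}\ \min_{\Omega}\,\mathcal N[h].$$

**Theorem 1.** *(Optimality) Under (A1)–(A3), $0<\Lambda<\infty$ and*
$$f(D)=f^*+\frac{\Lambda+o(1)}{D^2}\qquad(D\to\infty).$$

**Theorem 2.** *(Eigenvalue Form) Let $\lambda$ be the least Dirichlet eigenvalue of $-\frac12\operatorname{tr}(S\nabla^2)$ on $\Omega$. If $\kappa_-M\preceq S\preceq\kappa_+M$ with $\kappa_\pm>0$, then*
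$$\kappa_-\lambda\le\Lambda\le\kappa_+\lambda.$$

Fix an interior point $z^\circ$ of $K$, and put $K_t=z^\circ+t(K-z^\circ)$ and $\Omega_t=\Pi^{\mathsf T}K_t$. Replacing $\Omega$ by $\Omega_t$ divides both $\Lambda$ and $\lambda$ by $t^2$.

*Proof of Theorem 2.* Let $\psi$ be smooth with compact support inside $\Omega$. Integrating by parts and completing the square,
$$\int\psi^2\mathcal N[h]=-\int\Big(\psi\nabla\psi^{\mathsf T}S\nabla h+\tfrac12\psi^2\nabla h^{\mathsf T}M\nabla h\Big)\le\tfrac12\int\nabla\psi^{\mathsf T}SM^{-1}S\nabla\psi.$$
Since $SM^{-1}S\preceq\kappa_+S$, the Rayleigh principle gives the upper bound.

For the lower bound, let $\psi>0$ be the principal eigenfunction of $\Omega_t$ with $t>1$, and take $h=-\kappa_-\log\psi$ near $\Omega$. Then
$$\mathcal N[h]=\frac{\kappa_-\lambda}{t^2}+\frac{\kappa_-}{2\psi^2}\nabla\psi^{\mathsf T}(S-\kappa_-M)\nabla\psi\ge\frac{\kappa_-\lambda}{t^2}.$$
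Let $t\downarrow1$. $\square$

In particular $0<\Lambda<\infty$. We prove the rest of Theorem 1 one cycle at a time. For a cycle that starts at $Q=Dz$ and has total queue increment $\Delta$, define
$$\mathcal R[g]=\sum_{k<\tau}\big(P(k)-f^*\big)+\beta^*\cdot\Delta+g(z+\Delta/D)-g(z).$$
Expectations of $\mathcal R$ are conditional on the earlier cycles.

If $g$ is bounded on the states visited, the last three terms telescope to a bounded quantity. The length of $n$ cycles differs from $nE\tau$ by $O(\sqrt n)$ in mean. Consequently, a uniform upper or lower bound on $E\mathcal R[g]/E\tau$ is also a bound on the average power minus $f^*$.

### 4.1 Lower Bound

Fix a feasible scheduler and a smooth $h$, and let $g(z)=h(\Pi^{\mathsf T}z)$. With derivatives taken at $u=\Pi^{\mathsf T}z$, put
$$\bar y=Y\nabla h/D,\qquad B=Y\nabla^2h\,Y^{\mathsf T},\qquad \zeta=\sum_{k<\tau}(X(k)-x^*).$$
By (3), (6), and Taylor's theorem,
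$$\mathcal R[g]=\sum_{k<\tau}\big[P(k)-f^*-(w^*+\bar y)\cdot(X(k)-x^*)\big]+\frac{\zeta^{\mathsf T}B\zeta}{2D^2}+O(\tau^3/D^3).$$
Let $e\ge0$ be the total amount by which the actions of the cycle fall short of maximizing $(w^*+\bar y)\cdot X-P$. Since $f^*=w^*\cdot x^*-\Phi(w^*)$, the sum has expectation
$$Ee-E\tau\,\frac{\nabla h^{\mathsf T}M\nabla h+o(1)}{2D^2}.$$

The scheduler could try to alter the covariance of its rates. We show that this gains nothing:
$$D^2e+\tfrac12\zeta^{\mathsf T}B\zeta\ \ge\ \tfrac12\xi^{\mathsf T}B\xi-r_D,\tag{7}$$
where $r_D$ depends only on the channel states of the cycle and $Er_D\to0$.

Both quadratic forms are $O(\tau^2)$. If $e\ge1/D$, the deficit in (7) is therefore at most $(O(\tau^2)-D)^+$. If $e<1/D$, every action is within $O(1/D)$ of maximizing $w^*\cdot X-P$. By compactness and uniqueness of $X^*$, the largest possible value of $|\zeta-\xi|$ then tends to zero for almost every cycle. We can thus take $r_D=O(\tau^2)$ with $r_D\to0$ almost surely, and dominated convergence applies.

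It follows that $E\mathcal R[g]/E\tau\ge(\mathcal N[h](u)-o(1))/D^2$, uniformly in the scheduler and in $z$. Taking the minimum over $u$ and then the supremum over $h$ gives
$$\liminf_{D\to\infty}D^2(f(D)-f^*)\ge\Lambda.$$

### 4.2 Upper Bound

We use the scheduling rule of [12] with prices that depend on the queues.

**Algorithm 1.** *(Price Rule with parameters $g,n$) At the start of a cycle, set $\beta=\beta^*+\nabla g(z)/D$. In the first $\min(\tau,n)$ slots, choose an action minimizing $P+\beta\cdot(a-AF)$. Hold for the rest of the cycle.*

Holding exceeds this minimum by $O(1+|\beta|)$ per slot. Therefore
$$E\Big[\sum_{k<\tau}(P(k)-f^*)+\beta\cdot\Delta\Big]\le E\tau\,(q(\beta)-f^*)+O(1+|\beta|)\,E(\tau-n)^+,\tag{8}$$
and
$$E(\tau-n)^+\le n^{-2}E[\tau^3;\tau>n]=o(n^{-2}).$$
We construct one function $g$ for the region near the boundary of $K$ and another for the interior, and then combine them.

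**Step 1: the boundary.** Let $s_i(z)$ be the slacks of the constraints of $K$, namely $z_{nj}$ and $C_j-\sum_nz_{nj}$. Let $b=-\sum_i\log s_i$, shifted by a constant so that $b\ge0$, and put $s=D\min_is_i(z)$. Let $\nu$ bound the $\ell_1$ norm of a one-slot increment and the one-slot outflow of any queue. We have
$$\nabla b(z)\cdot(z-z^\circ)=\sum_i\Big(\frac{s_i(z^\circ)}{s_i(z)}-1\Big).$$
Hence there are $t_0<1$ and $c_2>0$ such that $c_2/s\le|\nabla b|/D=O(1/s)$ outside $K_{t_0}$.

For $z\notin K_{t_0}$ with $s\ge4\nu$, apply Algorithm 1 with $g=\alpha b$, $\alpha\ge1$, and $n=\lfloor s/(2\nu)\rfloor$. Each slack changes by at most half its value. Using $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
$$b(z+\Delta/D)-b(z)\le\nabla b\cdot\Delta/D+O(\tau^2/s^2).$$
Together with (5) and (8), this gives
$$E\mathcal R[\alpha b]\le-c_1\min\Big(\frac{\alpha c_2}{s},\frac{\alpha^2c_2^2}{s^2}\Big)+\frac{c_3\alpha}{s^2},$$
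where $c_3$ is independent of $\alpha$ and $D$. The right side is nonpositive when $s\ge s_0:=\max(4\nu,c_3/(c_1c_2))$ and $\alpha\ge c_3/(c_1c_2^2)$.

When $s<s_0$, use local control instead. Produce the increment $\eta(z^\circ-z)$ in the first slot, for a small fixed $\eta>0$, and then hold. Each slack becomes
$$(1-\eta/D)s_i(z)+\eta s_i(z^\circ)/D.$$
For large $D$, the smallest slack is multiplied by at least a fixed factor greater than one. Every other slack is multiplied by at least $1-\eta/D$. So $b$ drops by at least a positive constant, and $s$ does not decrease. The other terms of $\mathcal R$ have bounded mean.

Now fix $\alpha$ large enough for both cases. For all large $D$ we obtain a *boundary rule* that preserves $s\ge s_0/2$ and satisfies
$$E\mathcal R[\alpha b]\le0\qquad\text{for }z\notin K_{t_0}.\tag{9}$$

**Step 2: the interior.** We need the following lemma, proved in Section 4.3.

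**Lemma 2.** *Let $0<t<t'<1$. There is $h_0$ such that for every $h_1>0$ some smooth $h\ge0$ satisfies*
$$\mathcal N[h]\le\Lambda/t^2\ \text{ on }\mathbb R^d,\qquad h\le h_0\ \text{ on }\Omega_t,\qquad h\ge h_1\ \text{ on }\Omega\setminus\Omega_{t'}.$$

Fix $\varepsilon>0$ and $t_0<t<t'<t''<1$. Put $g_2=\alpha b+h_0+1$, and take $h$ from Lemma 2 with $h_1=1+\max_{K_{t''}}g_2$. Let $\tilde b\ge0$ be the logarithmic barrier of $K_{t''}$, equal to $+\infty$ off its interior. For $0<\delta\le1$ define
$$g_1(z)=h(\Pi^{\mathsf T}z)+\delta\tilde b(z),\qquad Z=\{z\in\operatorname{int}K:\ g_1(z)\le g_2(z)\}.$$
For small $\delta$ we have $K_t\subset Z$. On $Z$ we have $\delta\tilde b<h_1$ and $h<h_1$. Hence $Z$ is a compact subset of $\operatorname{int}K_{t''}$, and $\Pi^{\mathsf T}Z\subset\Omega_{t'}$.

On $Z$, apply Algorithm 1 with $g=g_1$ and $n=\lfloor\eta'D\rfloor$. Here $\eta'>0$ is so small that the closed $\nu\eta'$-neighborhood of $Z$ lies in $\operatorname{int}K_{t''}$. Call this the *interior rule*.

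Its prices differ from $\beta^*$ by $O(1/D)$. As in Section 4.1, $\zeta\to\xi$ almost surely, uniformly on $Z$. Since $\Pi\nabla h\in U$, we also have
$$T(\nabla g_1)=\delta\,T(\nabla\tilde b),\qquad y(\nabla g_1)=Y\nabla h+\delta\,y(\nabla\tilde b).$$
Taylor's theorem, (4), (6), and (8) now give, uniformly on $Z$,
$$\frac{D^2E\mathcal R[g_1]}{E\tau}\le-D\delta\,T(\nabla\tilde b)+\Psi(z)+o(1),\tag{10}$$
where
$$\Psi=\tfrac12\operatorname{tr}(S\nabla^2h)-\tfrac12y(\nabla g_1)^{\mathsf T}\Phi''y(\nabla g_1)+c_4\delta\|\nabla^2\tilde b\|$$
and $c_4=\nu^2E\tau^2/(2E\tau)$.

Suppose $T(\nabla\tilde b(z))=0$ at some $z\in Z$. Then $\nabla\tilde b(z)$ lies in the range of $\Pi$. So $z$ minimizes the convex function $\tilde b$ among points with the same workload. One such point lies in $K_{t'}$, and hence $\tilde b(z)\le\max_{K_{t'}}\tilde b$.

All these points $z$ therefore lie in a compact subset of $\operatorname{int}K_{t''}$ that does not depend on $\delta$. On that set $\Psi\le\mathcal N[h]+O(\delta)$. Fix $\delta$ so small that this is at most $\Lambda/t^2+\varepsilon$.

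On the compact set $\{z\in Z:\Psi\ge\Lambda/t^2+2\varepsilon\}$, the function $T(\nabla\tilde b)$ is then bounded away from zero. There the first term of (10) tends uniformly to $-\infty$. Thus, for large $D$,
$$E\mathcal R[g_1]\le E\tau\,\frac{\Lambda/t^2+3\varepsilon}{D^2}\qquad\text{on }Z.\tag{11}$$

**Step 3: the scheduler.**

**Algorithm 2.** *First fill every queue to at least $s_0$, and hold until a cycle begins. In each later cycle, use the interior rule if $z\in Z$ and the boundary rule otherwise.*

By (A1), link rates up to $\delta_0$ are always feasible. The queues can therefore be filled hop by hop in a number of slots independent of $D$, which respects (1) for large $D$. Afterwards $s\ge s_0/2\ge\nu$ in every slot. So the queue and latency constraints always hold.

Let $G=\min(g_1,g_2)$, which is bounded on the states visited. If $z\in Z$, then $\mathcal R[G]\le\mathcal R[g_1]$. Otherwise $z\notin K_{t_0}$ and $\mathcal R[G]\le\mathcal R[\alpha b]$. By (9) and (11),
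$$\limsup_{D\to\infty}D^2(f(D)-f^*)\le\Lambda/t^2+3\varepsilon.$$
Letting $t\uparrow1$ and $\varepsilon\downarrow0$ proves Theorem 1, given Lemma 2. $\square$

### 4.3 Construction of the Price Function

*Proof of Lemma 2.* Choose coordinates in which $S=I$, and place $\Omega$ inside a fundamental cube of a large flat torus. For a smooth periodic $V$, consider
$$\mathcal N[h]+V=\mu,\tag{12}$$
with a periodic function $h$ and a constant $\mu$ as unknowns. Evaluating at the extrema of $h$ gives $\min V\le\mu\le\max V$.

We first recall Bernstein's gradient estimate. Write $\triangle$ for the Laplacian and put $v=\frac12|\nabla h|^2$. From (12),
$$\triangle v=|\nabla^2h|^2+2M\nabla h\cdot\nabla v-2\nabla V\cdot\nabla h,\qquad |\nabla^2h|^2\ge\frac{(\triangle h)^2}{d}\ge cv^2-O(1).$$
Let $0\le\chi\le1$ be a smooth cutoff. At a positive maximum of $\chi^4v$, we have $\nabla v=-4v\nabla\chi/\chi$ and $\chi^4\triangle v\le O(\chi^2v)$. Substitution gives
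$$c(\chi^2v)^2\le O\big(1+(\chi^2v)^{3/2}\big).$$
So $|\nabla h|$ is bounded on $\{\chi=1\}$. The bound depends only on $M$, $\chi$, a bound on $|\mu|$, and the $C^1$ norm of $V$ on the support of $\chi$.

A smooth solution of (12) exists by the continuity method along $\theta V$, $0\le\theta\le1$. For closedness, the estimate with $\chi\equiv1$ and linear elliptic regularity [4] bound all derivatives of a mean-zero solution. For openness, the linearization
$$(h',\mu')\mapsto\tfrac12\triangle h'-M\nabla h\cdot\nabla h'-\mu'$$
with $h'$ of mean zero has Fredholm index zero on Hölder spaces. It is injective by the maximum principle, and hence invertible.

Now choose $t<t_1<t_2<t_3<t'$. Take smooth functions $\chi_0,\chi_1,\chi_2$ from the torus to $[0,1]$. They vanish on $\Omega_t,\Omega_{t_2},\Omega_{t_3}$ and equal one outside $\Omega_{t_1},\Omega_{t_3},\Omega_{t'}$, respectively. For $R>0$, solve (12) with
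$$V=(\Lambda/t^2+1)\chi_0+R\chi_1,\qquad \min h=0.$$
On $\Omega_t$ we have $\mathcal N[h]=\mu$. The definition of $\Lambda$ therefore gives $0\le\mu\le\Lambda/t^2$, and so $\mathcal N[h]\le\Lambda/t^2$ everywhere.

At a minimum of $h$ we have $V\le\mu$, so this point lies in $\Omega_{t_1}$. Apply the gradient estimate with a cutoff that equals one on $\Omega_{t_1}$ and is supported in $\Omega_{t_2}$. It gives $h\le h_0$ on the convex set $\Omega_{t_1}$, with $h_0$ independent of $R$.

Finally, at a minimum of $h-h_1\chi_2$ we have $\mathcal N[h]\ge\mathcal N[h_1\chi_2]$. Hence $V\le\Lambda/t^2+\|\mathcal N[h_1\chi_2]\|_\infty$ there. If $R$ exceeds this number, the point lies in $\Omega_{t_3}$, where $\chi_2=0$. Thus $h\ge h_1\chi_2$ everywhere. $\square$

## 5 Routing and Network Topology

In this section $\Gamma=\operatorname{diag}(\sigma_l^2)$ and $\Phi''=\operatorname{diag}(m_l)$. This holds for non-interfering links with separate power limits and independent channels. Theorem 2 applies with $\kappa_-$ and $\kappa_+$ equal to the least and greatest of the ratios $\sigma_l^2/m_l$. We write $C=\sum_jC_j$.

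When every $\mathcal G(j)$ is a single path, we may take $Y=I$. The workload $u_l$ is then the scaled amount of queued data that has yet to cross link $l$.

### 5.1 A Single Flow

**Theorem 3.** *(Route) For one flow on a route of $H$ links with $\sigma_l=\sigma$ and $m_l=m$,*
$$\Lambda=\frac{\pi^2\sigma^4}{12\,mC^2}\,H(H+1)(2H+1).$$

*Proof.* Here $\Omega=\{0\le u_1\le\dots\le u_H\le C\}$ and $S=\sigma^2I$. Put $\theta_i=\pi u_i/C$ and $\psi=\det[\sin(k\theta_i)]_{i,k\le H}$. This is an eigenfunction with eigenvalue $\frac{\pi^2\sigma^2}{2C^2}\sum_{k\le H}k^2$.

Since $\sin(k\theta)/\sin\theta$ is a polynomial of degree $k-1$ in $\cos\theta$, the function $\psi$ is a nonzero multiple of
$$\prod_i\sin\theta_i\prod_{i<i'}(\cos\theta_i-\cos\theta_{i'}).$$
It vanishes on the boundary and nowhere inside, so it is the principal eigenfunction. Apply Theorem 2 with $\kappa_\pm=\sigma^2/m$. $\square$

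For a general topology, let $\sigma(v)^2$ be the sum of $\sigma_l^2$ over the links incident to node $v$, and put
$$\Theta=\frac1{C^2}\Big(\sum_v\sigma(v)^{2/3}\Big)^3.$$

**Theorem 4.** *(Cube Law) For any number of flows, $\Lambda\ge\kappa_-\Theta/8$. For one flow with any number of routes, also $\Lambda\le\pi^2\kappa_+\Theta/2$.*

*Proof.* Assign the slack $C_j-\sum_nz_{nj}$ to the destination of flow $j$. Let $Z_v\ge0$ be the total of all queues and slacks at node $v$, so that $\sum_vZ_v=C$. The gradient $p$ of $Z_v$ satisfies
$$(A^{\mathsf T}p)_{lj}=\mathbf 1\{\mathrm{tx}(l)=v\}-\mathbf 1\{\mathrm{rx}(l)=v\}.$$
Hence $p\in U$, and $Z_v$ is an affine function of the workload. Moving in the direction $Y^{\mathsf T}e_l$ raises $Z_{\mathrm{tx}(l)}$ and lowers $Z_{\mathrm{rx}(l)}$ at unit speed.

For $\psi$ compactly supported in $(0,\ell)$, Hardy's inequality states that
$$\int(\psi')^2\ge\frac14\int\psi^2\Big(\frac1x+\frac1{\ell-x}\Big)^2.$$
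Apply it along each line in direction $Y^{\mathsf T}e_l$, drop the cross term, and sum over $l$ with weights $\sigma_l^2/2$. This gives
$$\tfrac12\int\nabla\psi^{\mathsf T}S\nabla\psi\ge\frac18\int\psi^2\sum_v\frac{\sigma(v)^2}{Z_v^2}\ge\frac\Theta8\int\psi^2,$$
where the last step is Hölder's inequality. So $\lambda\ge\Theta/8$.

For one flow, take $\Pi=I$, so that $S_{vv}=\sigma(v)^2$. The simplex $K$ contains a box with sides $\ell_v$ proportional to $\sigma(v)^{2/3}$ and summing to $C$. For the test function $\prod_v\sin(\pi z_v/\ell_v)$, the mixed terms integrate to zero. Hence $\lambda\le\frac{\pi^2}2\sum_v\sigma(v)^2/\ell_v^2\le\pi^2\Theta/2$. Theorem 2 completes the proof. $\square$

**Remark 1.** For one flow, $S$ is the grounded Laplacian with conductances $\sigma_l^2$. In the metric $S^{-1}$, the squared edge lengths of $\Omega$ are $C^2$ times the effective resistances. Thus $\lambda$ is a Dirichlet eigenvalue of Fiedler's inverse simplex of the network [3], scaled by $C$.

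### 5.2 Many Flows on Fixed Routes

Call a network *balanced* if every flow has a single route of $H$ links, and all links have the same $\sigma$, $m$, and mean load $x$. Then $C=Lx/H$. The normalized cost per link is
$$\bar\Lambda=\frac{mx^2}{L\sigma^4}\Lambda=\frac{x^2}{L\sigma^2}\lambda.$$

For comparison, give each link $D/H$ slots and release data to the next link only when that time expires. Each link then faces its own one-hop problem. By Theorem 3, this *equal splitting* has normalized cost $\pi^2H^2/2$. On a single route it exceeds the optimum by the factor $6H^2/((H+1)(2H+1))$, which tends to 3.

**Theorem 5.** *(Hop Laws) In a balanced network whose nodes have degree at most $k$,*
$$\max\Big(\frac H8,\ \frac{H^2}{k^2}\Big)\le\bar\Lambda\le\frac{\pi^2H^2}{2}.$$
*For every $H$ and $n$, there is a balanced topology of degree at most $2n$ with $\bar\Lambda\le c\,(H+H^2/n^2)$, where $c$ is an absolute constant.*

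*Proof.* Let the backlog of flow $j$ that has yet to cross its $i$th link range over $[(i-1)C_j/H,\,iC_j/H]$, independently for each $i$ and $j$. This shows that $\Omega$ contains a cube $\mathcal B$ of side $x/H$, which gives the upper bound.

The degrees sum to $2L$, so $\sum_v\sigma(v)^{2/3}\ge2L\sigma^{2/3}k^{-2/3}$. Theorem 4 then gives $\bar\Lambda\ge H^2/k^2$.

The support function of $\Omega$ at $y\in\mathbb R^L$ is
$$\sum_jC_j\max_{0\le i\le H}\{\text{sum of }y\text{ over the last }i\text{ links of route }j\}.$$
For standard Gaussian $y$, its mean is at most $C\sqrt{2H/\pi}$, by comparison with the maximum of a Brownian motion. Also $E|y|\ge\sqrt{2L/\pi}$. By Urysohn's inequality, the ball with the same volume as $\Omega$ has radius at most the ratio of these two means. That radius $r$ is thus at most $C\sqrt{H/L}$.

By the Faber–Krahn inequality, $\lambda$ is at least the eigenvalue of this ball. Cheeger's inequality bounds the latter below by $\sigma^2L^2/(8r^2)$. Therefore $\bar\Lambda\ge H/8$.

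For the construction, take $H+1$ layers of $n$ nodes, and join each node to all nodes of the next layer. Put one flow on each path from the first layer to the last, all with the same rate. Then $L=Hn^2$ and $C=n^2x$. View $y\in\mathbb R^L$ as $n\times n$ matrices $y_1,\dots,y_H$. Let $\hat y$ be its orthogonal projection onto matrices with zero row and column sums.

For a uniformly random path $(v_0,\dots,v_H)$, put $\phi=\sum_iy_i(v_{i-1},v_i)$. We claim that
$$E|\phi|\ge\frac{\|\hat y\|_1}{34\,n^2\sqrt H}.\tag{13}$$
Fix a residue class of indices $i$ modulo 3, and condition on all path nodes other than the pairs $v_{i-1},v_i$ for these $i$. Then $\phi$ is a constant plus a sum of independent terms $\phi_i$. Each $\phi_i$ equals $y_i(v_{i-1},v_i)$ plus a function of $v_{i-1}$ plus a function of $v_i$.

The projection removes the last two functions and has $\ell_1$ operator norm at most 4. Hence $E|\phi_i-E\phi_i|\ge\|\hat y_i\|_1/(4n^2)$. Symmetrization and Khintchine's inequality $E|\sum\pm b_i|\ge\|b\|_2/\sqrt2$ give, conditionally,
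$$E|\phi|\ge\frac1{2\sqrt{2H}}\sum_iE|\phi_i-E\phi_i|.$$
Averaging over the three classes proves (13), since $24\sqrt2<34$.

The states with all backlog at the sources form a centrally symmetric convex set $\mathcal Z\subset\Omega$. About its center, its support function is $\frac C2E|\phi|$. Suppose that $e\in\mathbb R^L$ satisfies
$$|e_l|\le\frac{x}{136\sqrt H}\ \text{ for all }l,\qquad |\text{each row or column mean of }e|\le\frac{x}{12H}.\tag{14}$$
By (13), $y\cdot2\hat e=2\hat y\cdot e\le\frac C2E|\phi|$ for every $y$. So $2\hat e$ lies in the centered copy of $\mathcal Z$. The entries of $e-\hat e$ are at most $x/(4H)$ in absolute value, so $2(e-\hat e)$ lies in the centered copy of $\mathcal B$. By convexity, $\Omega$ contains a translate of the set (14).

The eigenvalue $\lambda$ is the exponential decay rate of the probability that a Brownian motion with covariance $\sigma^2I$ stays in $\Omega$. The Gaussian correlation inequality [14] says that a centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Apply it to the events of staying in each slab of (14), first at finitely many times and then in the limit.

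A scalar Brownian motion of variance $v$ stays in $[-\rho,\rho]$ with decay rate $\pi^2v/(8\rho^2)$. In (14) there are $L$ entries of variance $\sigma^2$ and $2nH$ means of variance $\sigma^2/n$. Adding their rates gives
$$\bar\Lambda\le\frac{\pi^2}{8}\Big(136^2H+\frac{288H^2}{n^2}\Big).\qquad\square$$

As the allowed excess power per link tends to zero, the latency needed is proportional to $\sqrt{\bar\Lambda}$. It therefore grows like $H$ for bounded degree, but only like $\sqrt H$ in the mesh with $n\ge\sqrt H$. The saving arises because delaying a flow at its source changes the load on all its links at once, and many different routes can be combined to offset the fluctuations of individual links.

## 6 Numerical Examples

**A route with linear rates.** Let each link satisfy $X_l\le g_lP_l$ with $0\le P_l\le1$. The gains are i.i.d. over links and slots, with a continuous positive density $\varphi$ on $[g_{\min},g_{\max}]$. Take fixed routes with load $x<g_{\min}$ on each link, so that (A1) and (A2) hold.

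Here $\Phi(w)=\sum_lE(w_lg_l-1)^+$. The benchmark transmits when $g_l$ exceeds the threshold $\theta$ defined by $E[g;g>\theta]=x$. Assumption (A3) holds with
$$m=\theta^3\varphi(\theta),\qquad\sigma^2=E[g^2;g>\theta]-x^2.$$
For $g$ uniform on $[1,3]$ and $x=1/2$, we get $\theta=\sqrt7$, $m\approx9.260$, and $\sigma^2\approx1.163$. A four-hop route has $f^*\approx0.708$, and Theorem 3 gives $\Lambda\approx86.5$. Equal splitting has coefficient about $184.6$.

**Interfering links.** Take the linear SINR rate of [12], with per-link power limits:
$$X_l\le\frac{G_{ll}P_l}{1+\sum_{k\ne l}G_{kl}P_k},\qquad0\le P_l\le1.$$
Let the slots be i.i.d. and the cross gains bounded. Let the direct gains be independent of each other and of the cross gains. Suppose they have a $C^2$ density on $\mathbb R$ that is positive exactly on a bounded interval $(g_{\min},g_{\max})$, with $g_{\min}>0$. We check that Theorem 1 applies to fixed routes at all sufficiently small throughputs.

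Assumption (A1) holds with all links at full power, and (A2) holds because the routes are fixed. Each link is used, so $w_l^*>1/g_{\max}$. Substituting $w_lG_{ll}$ as integration variables shows that $\Phi$ is $C^2$ for $w>0$.

As observed in [12], some maximizing power vector is on–off. If $w_l^*\ge1/g_{\min}$, idling would almost never be optimal, and $\sum_lx_l^*$ would be bounded below by a constant. At small throughput, every threshold $1/w_l^*$ therefore lies in $(g_{\min},g_{\max})$.

For small $\eta>0$, consider the event that $G_{ll}>1/w_l^*-\eta$ and $G_{kk}<1/w_k^*-\eta$ for all $k\ne l$. These $L$ events are disjoint. On the $l$th, the integrand of $\Phi$ equals $(w_lG_{ll}-1)^+$ near $w^*$, which contributes positive curvature in $w_l$. The remaining contribution is convex, so $\Phi''\succ0$. Finally, $X^*$ is zero with positive probability, and it lies on each positive coordinate axis with positive probability. Hence $\Gamma\succ0$.

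**Remark 2.** The third moment of $\tau$ cannot be replaced by a lower moment. In the first example, take one link and small $x$. Let half of the cycles be single slots as before. Let the other half be runs at gain $g_{\min}$ whose lengths have a tail of order $n^{-\gamma}$, with $2<\gamma<3$. Constraint (1) forces at least $x(\tau-D)^+$ units to be sent during a run, each at an excess cost of $1/g_{\min}-w^*>0$. Thus $f(D)-f^*\ge cD^{1-\gamma}$, although $\Gamma$ is finite.

## 7 Conclusions

Under (A1)–(A3), a latency guarantee $D$ costs $(\Lambda+o(1))/D^2$ in power above the benchmark of Lin and Cruz. Their scheduling rule attains this cost once its prices depend on the queues and it is safeguarded near the constraints. The channel enters $\Lambda$ only through the covariance of the optimal link rates and their sensitivity to prices.

For non-interfering, independently fading links, we obtained the exact constant for a route of identical links, two-sided bounds for a single flow on any topology, and the extreme orders in the hop count for balanced networks. Piecewise linear dual functions, channels with outages, and distributed scheduling are not covered.

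## References

[1] R. A. Berry and R. G. Gallager. "Communication over Fading Channels with Delay Constraints". *IEEE Trans. Inform. Theory*, 48(5), 2002.

[2] R. L. Cruz. "Quality of Service Guarantees in Virtual Circuit Switched Networks". *IEEE J. Select. Areas Commun.*, 13(6), 1995.

[3] K. Devriendt and P. Van Mieghem. "The Simplex Geometry of Graphs". arXiv:1807.06475, 2018.

[4] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2nd edition, 1983.

[5] J. M. Harrison and J. A. Van Mieghem. "Dynamic Control of Brownian Networks: State Space Collapse and Equivalent Workload Formulations". *Ann. Appl. Probab.*, 7(3), 1997.

[6] C. J. Holland. "A New Energy Characterization of the Smallest Eigenvalue of the Schrödinger Equation". *Comm. Pure Appl. Math.*, 30, 1977.

[7] Y. Kanoria and P. Qian. "Blind Dynamic Resource Allocation in Closed Networks via Mirror Backpressure". *Management Science*, 2024.

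[8] S. Karlin and J. McGregor. "Coincidence Probabilities". *Pacific J. Math.*, 9, 1959.

[9] S. Kumar and V. Sharma. "Joint Routing, Scheduling and Power Control Providing Hard Deadline in Wireless Multihop Networks". arXiv:1702.04749, 2017.

[10] J.-M. Lasry and P.-L. Lions. "Nonlinear Elliptic Equations with Singular Boundary Conditions and Stochastic Control with State Constraints". *Math. Ann.*, 283, 1989.

[11] M. Lifshits and E. Setterqvist. "Energy of Taut Strings Accompanying Wiener Process". *Stochastic Process. Appl.*, 125(2), 2015.

[12] Y.-H. Lin and R. L. Cruz. "Opportunistic Link Scheduling, Power Control, and Routing for Multi-hop Wireless Networks over Time Varying Channels". Manuscript, University of California, San Diego, 2005.

[13] M. J. Neely. "Optimal Energy and Delay Tradeoffs for Multiuser Wireless Downlinks". *IEEE Trans. Inform. Theory*, 53(9), 2007.

[14] T. Royen. "A Simple Proof of the Gaussian Correlation Conjecture Extended to Multivariate Gamma Distributions". *Far East J. Theor. Stat.*, 48, 2014.

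[15] W. Wu, A. Arapostathis, and S. Shakkottai. "Optimal Power Allocation for a Time-Varying Wireless Channel under Heavy-Traffic Approximation". *IEEE Trans. Automat. Contr.*, 2006.
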